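Claude

*Autonomous unpublished manuscript*

SHARP CONDITION NUMBER COMPARISONS FOR ROW PROJECTION METHODS WITH ANY NUMBER OF BLOCK ROWS

**Abstract.** For a nonsingular matrix split into two block rows, Bramley and Sameh proved that the unrelaxed symmetric Kaczmarz system is conditioned at least as well as the Cimmino system and the normal equations. Here the supremum of the ratio of the Kaczmarz to the Cimmino condition number is found in closed form, for every number $m\ge2$ of block rows and every relaxation parameter $0<\omega<2$. For $\omega=1$, the Kaczmarz condition number is at most the Cimmino one for all matrices if and only if $m\le9$, and at most that of the normal equations for all matrices if and only if $m\le5$. For arbitrary $m$, the comparison with Cimmino holds whenever $0<\omega\le18/(m+9)$. For $\omega=1$, a sharp reverse inequality and a bound for each eigenvalue are also given.

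**Key Words.** row projection methods, Kaczmarz, Cimmino, block SSOR, condition number, triangular truncation

**1. Introduction.** Let $A\in\Re^{N\times N}$ be nonsingular and split into $m\ge2$ nonempty block rows, $A^T=[A_1,\ldots,A_m]$. Let $P_i$ be the orthogonal projector onto range$(A_i)$, and for $0<\omega<2$ put

$$E(\omega)=(I-\omega P_m)\cdots(I-\omega P_1),\qquad Q(\omega)=E(\omega)^TE(\omega).$$

A linear system with matrix $A$ can be solved by applying conjugate gradients (CG) to the symmetric Kaczmarz system (KACZ) of Å. Björck and T. Elfving [2], to the Cimmino system (CIMM), or to the normal equations. The spectral condition numbers of the three systems are

$$\kappa_K(\omega)=\kappa(I-Q(\omega)),\qquad \kappa_C=\kappa(P_1+\cdots+P_m),\qquad \kappa_N=\kappa(A^TA).$$

R. Bramley and A. Sameh [3, Theorem 4.2] proved that for $m=2$

$$\kappa_N\ge\kappa_C=(1+\sigma_1)^2\kappa_K(1),\tag{1}$$

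where $\sigma_1$ is the cosine of the smallest angle between the two ranges. They gave a heuristic argument that KACZ has the best spectrum for larger $m$ as well, and supported it by experiments with $m=9$.

Earlier estimates for general $m$ are of three kinds. The first bounds the triangular part of a Gram matrix by a logarithmic multiple of its norm. This approach is due to P. Oswald [10], and M. Griebel and P. Oswald [7] applied it to subspace splittings.

The second kind involves only the smallest eigenvalue $a$ of $\sum P_i$. In the present notation, I. Feshchenko [6, Theorem 2.6] proved

$$\kappa_K(1)\le\gamma_m\frac ma+1-\frac1m,\qquad \gamma_m=\frac1{4m\sin^2(\pi/2m)},\tag{2}$$

and showed that the leading term is optimal. This does not give a sharp comparison with $\kappa_C$, because the largest eigenvalue of $\sum P_i$ can be far below $m$.

The third kind is linear in $\kappa_C$. For blocks consisting of single rows, the one-sweep estimate of R. Sun and Y. Ye [11] amounts to $\kappa_K(1)\le m\kappa_C$, and their examples show that a factor of order $m$ is needed. R. Yu and J. Diakonikolas [13, Section 1.3] recently reduced the factor to $m/2$. Neither bound orders the two methods for any $m\ge3$.

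This paper determines the best factor for all $m$ and $\omega$, with blocks of arbitrary sizes. It equals $\max\{1,\Gamma_m(\omega)\}$, where

$$\Gamma_m(\omega)=\bigl(1-(1-\omega)^{2m}\bigr)\,\frac{(2-\omega)^2+\omega^2\cot^2(\pi/2m)}{4m\,\omega(2-\omega)}.\tag{3}$$

Note that $\Gamma_m(1)=\gamma_m\sim m/\pi^2$. Sections 2 and 3 develop the necessary estimates, and Section 4 treats two block rows. Section 5 proves the general result and its refinements for $\omega=1$. Section 6 finds the best factor between $\kappa_K(1)$ and $\kappa_N$. The remaining comparison, for which J. Demmel [4] gives $\kappa_C\le m\kappa_N$, is not considered here.

**2. A Common Form for the Two Systems.** All norms are 2-norms. Throughout,

$$\theta=\frac\pi{2m},\qquad c=\cot\theta,\qquad \tau=\frac{2-\omega}\omega,\qquad q=(1-\omega)^{2m}=\Bigl(\frac{\tau-1}{\tau+1}\Bigr)^{2m},$$

so that $\Gamma_m(\omega)=(1-q)(\tau^2+c^2)/(4m\tau)$.

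Let the columns of $W_i$ be an orthonormal basis of range$(A_i)$, and let $W=[W_1,\ldots,W_m]$. Write

$$G=W^TW=I+L+U,\qquad K=U-L,$$

where $U=L^T$ is strictly block upper triangular. The matrix $K$ is skew-symmetric. Since $\sum P_i=WW^T$, the CIMM matrix has the eigenvalues of $G$. Call the smallest $a$ and the largest $b$, so that $0<a\le1\le b$ and $\kappa_C=b/a$.

The next fact is the usual block SSOR representation of KACZ [2, 3], arranged to display $K$. For $\omega=1$ it is also a case of the identity of J. Xu and L. Zikatanov [12].

FACT 2.1. *As $\mu$ runs through the eigenvalues of $I-Q(\omega)$, the number $4\tau/\mu$ runs through those of the symmetric definite pencil with Rayleigh quotient*

$$R(x)=\frac{\|(\tau I+G+K)x\|^2}{x^TGx}.$$

*In particular $\kappa_K(\omega)=\max R/\min R$.*

*Proof.* Let $z_0=z$, $y_i=W_i^Tz_{i-1}$ and $z_i=z_{i-1}-\omega W_iy_i$. Then $z_m=E(\omega)z$ and $(I+\omega L)y=W^Tz$. Also $\|z_{i-1}\|^2-\|z_i\|^2=\omega(2-\omega)\|y_i\|^2$. Summing over $i$ gives

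$$I-Q(\omega)=\omega(2-\omega)\,W(I+\omega U)^{-1}(I+\omega L)^{-1}W^T.$$

For $z=Wx$ it follows that

$$\frac{z^T(I-Q(\omega))^{-1}z}{z^Tz}=\frac{\|(I+\omega U)x\|^2}{\omega(2-\omega)\,x^TGx}.$$

Since $I+\omega U=\frac\omega2(\tau I+G+K)$, the right side is $R(x)/4\tau$. □

Both extremes of $R$ have to be estimated.

FACT 2.2. *Let $x\ne0$ and $g=x^TGx/x^Tx$. Then*

$$R(x)\ge\frac{(\tau+g)^2}g,\qquad R(x)\ge\frac{4\tau}{1-q}.\tag{4}$$

*If $x$ is a combination of eigenvectors of $G$ whose eigenvalues are at least $\lambda>0$, then*

$$R(x)\le b-\lambda+\frac{(\tau+\lambda)^2+\|K\|^2}\lambda.\tag{5}$$

*Proof.* Take $\|x\|=1$. Since $x^TKx=0$, the Cauchy–Schwarz inequality gives $\|(\tau I+G+K)x\|\ge\tau+g$. This is the first bound. Every singular value of $I-\omega P_i$ is at least $|1-\omega|$, so every eigenvalue of $I-Q(\omega)$ is at most $1-q$. This gives the second.

For (5), split $(\tau I+G+K)x$ into $(G-\lambda I)x$ and $((\tau+\lambda)I+K)x$. The squared norm of the first part is at most $(b-\lambda)(g-\lambda)$. By skew-symmetry, that of the second is at most $(\tau+\lambda)^2+\|K\|^2$. Hence

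$$\|(\tau I+G+K)x\|\le\sqrt{b-\lambda}\,\sqrt{g-\lambda}+\sqrt{\frac{(\tau+\lambda)^2+\|K\|^2}{\lambda}}\,\sqrt\lambda,$$

and (5) follows from the Cauchy–Schwarz inequality in $\Re^2$. □

**3. Bounds for the Skew-Symmetric Term.** In this section $H$ is any real positive semidefinite matrix with $m\times m$ blocks whose diagonal blocks are identities. Let $\beta=\|H\|$, and let $K_H$ be the strictly upper block triangular part of $H$ minus the strictly lower part.

Put $\phi_j=(2j-1)\theta$ for $j=1,\ldots,m$. Define continuous piecewise linear functions $S$ on $[0,m]$ and $h$ on $[0,\infty)$ as follows. Both vanish at 0, and on $[j-1,j]$ their slopes are $\cot\phi_j$ and $1/(2j-1)$, respectively.

The proof below expands $K_H$ in diagonal unitary conjugates of $H$. That device is known. The cotangents occur in R. Mathias's calculation of Hadamard multiplier norms [9], and R. Bhatia [1] describes the averaging technique. The additional point used here is that the conjugates are positive semidefinite and have mean $I$, so that on a given vector only a few of them can be large.

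THEOREM 3.1. *The number $n=m/\beta$ lies in $[1,m]$, and $\|K_H\|\le S(n)/n$.*

*Proof.* Form $H_j$ by multiplying block $(s,t)$ of $H$ by $e^{2\mathrm i\phi_j(t-s)}$. Each $H_j$ is unitarily similar to $H$. For integers $|d|<m$ let

$$u(d)=\frac1m\sum_{j=1}^me^{2\mathrm i\phi_jd},\qquad v(d)=\frac1m\sum_{j=1}^m\cot\phi_j\;e^{2\mathrm i\phi_jd}.$$

Then $u(0)=1$, and $u(d)=0$ for $d\neq0$. Since $\phi_{m+1-j}=\pi-\phi_j$, also $v(0)=0$. The identity $(e^{2\mathrm i\phi}-1)\cot\phi=\mathrm i(e^{2\mathrm i\phi}+1)$ gives

$$v(d+1)-v(d)=\mathrm i\,(u(d+1)+u(d)),$$

so $v(d)=\mathrm i\,\mathrm{sign}(d)$. Therefore

$$\frac1m\sum_jH_j=I,\qquad \frac1m\sum_j\cot\phi_j\,H_j=\mathrm iK_H.$$

The first equation shows that $1\le\beta\le m$. For a complex unit vector $z$, it also shows that the numbers $w_j=z^*H_jz/\beta\in[0,1]$ have sum $n$. Since $\cot\phi_j$ decreases with $j$,

$$z^*(\mathrm iK_H)z=\frac1n\sum_jw_j\cot\phi_j\le\frac{S(n)}n.$$

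The matrix $\mathrm iK_H$ is Hermitian with spectrum symmetric about 0, so this bounds its norm. □

For $\omega=1$ the following form is the convenient one.

COROLLARY 3.2. $1+\|K_H\|^2\le4\gamma_m\beta$, *and* $4\gamma_m\ge1$.

*Proof.* The function $\phi\cot\phi$ decreases on $(0,\pi)$ and $\theta\le\pi/4$, so $c\ge m/2$. Thus $4m\gamma_m=1+c^2\ge m$, which is the second claim. For the first it suffices to show

$$n^2+S(n)^2\le n(1+c^2),\qquad 0\le n\le m.\tag{6}$$

The left side is convex between consecutive integers, so only integers need be checked. At $n=0$ there is equality.

Suppose $n+1\le m/2$ and set $l=2n+1$. Since $S(n)\le nc$ and $\cot l\theta>0$, passing from $n$ to $n+1$ increases the left side by at most

$$l+(l-1)c\cot l\theta+\cot^2l\theta.$$

After multiplication by $\sin^2\theta\sin^2l\theta$, the assertion that this is at most $1+c^2$ becomes

$$(l-1)\sin\theta\,\sin l\theta\,\cos((l-1)\theta)\le\sin((l-1)\theta)\,\sin((l+1)\theta).$$

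This holds because $(l+1)\theta\le\pi/2$, so that $(l-1)\sin\theta\le\tan((l-1)\theta)$ and $\sin l\theta\le\sin((l+1)\theta)$. By induction (6) holds for integers $n\le m/2$.

For an integer $n>m/2$ put $n'=m-n$. Then $S(n)=S(n')$, and

$$n(1+c^2-n)-n'(1+c^2-n')=(n-n')(1+c^2-m)\ge0.$$

So (6) for $n$ follows from (6) for $n'$. □

For general $\omega$ it is easier to replace $S$ by $h$.

FACT 3.3. *Let $m\ge3$ and $C=c^2/m^2$. Then $1/3\le C<4/\pi^2$, and for $1\le n\le m$*

$$S(n)\le c\,h(n),\qquad h(n)^2\le\frac{7n+2}9\le n,\qquad h(n)^2\le1+0.46\,n.$$

*Proof.* The decrease of $\phi\cot\phi$ gives the bounds on $C$. It also gives $\cot\phi_j\le c/(2j-1)$, and hence $S\le ch$.

By convexity, the bounds on $h^2$ need only be checked at integers. For an integer $n$,

$$d_n=h(n+1)^2-h(n)^2=\frac{h(n)+h(n+1)}{2n+1}$$

is the mean of the first $2n+1$ terms of $1,1,\frac13,\frac13,\frac15,\frac15,\ldots$, so it is nonincreasing. The first bound follows from $h(1)=1$ and $d_1=7/9$. The second follows from $h(1)^2=1$, $h(2)^2=16/9$, $h(3)^2=529/225<2.38$ and $d_3=337/735<0.46$. □

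A lower bound on the null space of $H$, and two examples, will also be needed. Let $J$ be the $m\times m$ matrix of ones, with blocks of order one.

FACT 3.4. *If $Hx=0$, then $\|K_Hx\|\ge\|x\|\tan\theta$. The matrix $J$ has unit null vectors $x^+$ and $x^-$ with $\|K_Jx^+\|=\cot\theta$ and $\|K_Jx^-\|=\tan\theta$.*

*Proof.* For real $\rho_0,\ldots,\rho_m$ with $\rho_0=\rho_m=0$, the discrete Wirtinger inequality [5] states that

$$\sum(\rho_i-\rho_{i-1})^2\ge4\sin^2\theta\sum\rho_i^2,$$

with equality for $\rho_i=\sin2i\theta$. By the parallelogram law this is equivalent to

$$\sum(\rho_i-\rho_{i-1})^2\ge\tan^2\theta\sum(\rho_i+\rho_{i-1})^2.\tag{7}$$

Factor $H=Y^TY$ with $Y=[Y_1,\ldots,Y_m]$, so that $Y_i^TY_i=I$. Put $s_i=\sum_{j\le i}Y_jx_j$ and $\rho_i=\|s_i\|$. Then $s_0=s_m=0$ and

$$(K_Hx)_i=-Y_i^T(s_i+s_{i-1}),\qquad x_i^T(K_Hx)_i=\rho_{i-1}^2-\rho_i^2.$$

Since $\|x_i\|\le\rho_i+\rho_{i-1}$, it follows that $\|(K_Hx)_i\|\ge|\rho_i-\rho_{i-1}|$. Now (7) gives the first claim.

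For $J$ take $Y_i=1$ and $x_i=s_i-s_{i-1}$. The choices $s_i=\sin2i\theta$ and $s_i=(-1)^i\sin2i\theta$ give $x^+$ and $x^-$ after normalization, by the equality case of (7). □

**4. The $m=2$ Case.** With two block rows the spectra can be computed from principal angles, as in [3]. The ordering of KACZ and CIMM in (1) then extends to every $\omega$.

FACT 4.1. *If $m=2$ and $0<\omega<2$, then $\kappa_K(\omega)\le\kappa_C$.*

*Proof.* Let $p=\omega(2-\omega)\in(0,1]$. The singular value decomposition of $W_1^TW_2$ splits $\Re^N$ orthogonally into lines and planes invariant under both projectors. Each line lies in one range and is orthogonal to the other. There $P_1+P_2$ and $I-Q(\omega)$ have the eigenvalues 1 and $p$, respectively.

On each plane the $P_i$ project onto two lines meeting at an angle with cosine $\sigma$, where $0\le\sigma\le\sigma_1<1$. There $P_1+P_2$ has eigenvalues $1\pm\sigma$, while $Q(\omega)$ has determinant $(1-p)^2$ and trace

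$$\mathrm{tr}\,[(I-pP_1)(I-pP_2)]=2-2p+p^2\sigma^2.$$

The eigenvalues of $I-Q(\omega)$ on the plane are therefore the roots of $(\mu-p)^2=p^2\sigma^2(1-\mu)$.

Since every eigenvalue $\mu$ of $I-Q(\omega)$ is at most 1, it satisfies $(\mu-p)^2\le p^2\sigma_1^2(1-\mu)$. Hence it lies between the two roots for $\sigma=\sigma_1$. Dividing the square of their sum by their product,

$$\kappa_K+2+\frac1{\kappa_K}=\frac{(2-p\sigma_1^2)^2}{1-\sigma_1^2}\le\frac4{1-\sigma_1^2}=\kappa_C+2+\frac1{\kappa_C}.$$

The claim follows because $\kappa+1/\kappa$ increases on $[1,\infty)$. □

**5. Comparison of KACZ with CIMM.**

**5.1. The Worst Case Ratio.** For more block rows the argument separates $G$ into a multiple of $I$ and a singular part, and applies Section 3 to the singular part. The extremal matrices turn out to be the ones with constant off-diagonal entries that were used in [11].

THEOREM 5.1. *Let $m\ge2$ and $0<\omega<2$. Over all nonsingular matrices $A$ of all orders, and all partitions into $m$ block rows,*

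$$\sup\frac{\kappa_K(\omega)}{\kappa_C}=\max\{1,\Gamma_m(\omega)\}.$$

*The supremum is unchanged if every block is required to be a single row.*

*Proof.* Write $\Gamma=\max\{1,\Gamma_m(\omega)\}$.

*Lower bound.* The ratio is 1 for $A=I$. Next take single rows and $A=G^{1/2}$, where $G=\epsilon I+(1-\epsilon)J$, and let $\epsilon\downarrow0$. Then $\epsilon\kappa_C\to m$. By Fact 3.4,

$$\epsilon R(x^+)=(\tau+\epsilon)^2+(1-\epsilon)^2c^2\to\tau^2+c^2.$$

Every $P_i$ tends to $J/m$, so $I-Q(\omega)\to(1-q)J/m$ and $\min R\to4\tau/(1-q)$. Thus $\liminf\kappa_K(\omega)/\kappa_C\ge\Gamma_m(\omega)$.

*Upper bound.* By Fact 4.1 assume $m\ge3$. If $a=1$ then $G=I$ and the ratio is 1, so assume $a<1$. Apply Section 3 to $H=(G-aI)/(1-a)$, and put

$$\beta=\|H\|,\qquad n=m/\beta,\qquad k=\frac{c\,h(n)}n=\sqrt C\,\beta\,h(n).$$

Then $\|K\|=(1-a)\|K_H\|\le(1-a)k$. For $0\le\alpha\le1$ define

$$\ell(\alpha)=\alpha+\beta(1-\alpha),\qquad \Phi(\alpha)=(\tau+\alpha)^2+\beta\alpha(1-\alpha)+k^2(1-\alpha)^2.$$

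Note that $b=\ell(a)$, and that (5) with $\lambda=a$ gives $\max R\le\Phi(a)/a$. With $F=\min R$, it therefore suffices to prove

$$\Phi(a)\le\Gamma Fb.\tag{8}$$

Set $M=4\tau\Gamma/(1-q)$. By (4) and the definition of $\Gamma$,

$$\max\Bigl\{4\tau\Gamma,\ \frac{\tau^2+c^2}m\Bigr\}\le M\le\Gamma F.\tag{9}$$

Three estimates of $\Phi$ are needed:

$$\Phi(\alpha)\le(\tau+\alpha)^2+(\ell(\alpha)-\alpha)M,\tag{10}$$

$$\Phi(\alpha)\le\Gamma\,(\tau+\ell(\alpha))^2\quad\text{if }\tau\ge1,\tag{11}$$

$$\Phi(0)\le M\beta\quad\text{if }\tau\le\beta.\tag{12}$$

To prove (10), note that $h(n)^2\le n$ gives $k^2/\beta\le c^2/m\le M$. Also $1\le Cm=c^2/m\le M$. Now use

$$\Phi(\alpha)=(\tau+\alpha)^2+(\ell(\alpha)-\alpha)\bigl(\alpha+(1-\alpha)k^2/\beta\bigr).$$

To prove (11), first observe that $0.46\,Cm\le2\tau\Gamma$. This is clear if $\tau\ge m$. If $1\le\tau\le m$, then $q\le e^{-4m/\tau}\le e^{-4}<0.02$, so $2\tau\Gamma\ge(1-q)Cm/2\ge0.49\,Cm$. Fact 3.3 now gives

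$$k^2/\beta\le C\beta+0.46\,Cm\le\Gamma(\beta+2\tau).$$

Write $\ell=\ell(\alpha)$ and $X=(\ell-\alpha)(2\tau+\ell)$. Since $(1-\alpha)(\beta+2\tau)\le\ell+2\tau$, the last display implies $k^2(1-\alpha)^2\le\Gamma X$. Since also $X\le(\tau+\ell)^2$,

$$\Phi(\alpha)=(\tau+\ell)^2-X+k^2(1-\alpha)^2\le(\tau+\ell)^2+(\Gamma-1)X\le\Gamma(\tau+\ell)^2.$$

To prove (12), put $t=\tau/m$, so that $tn\le1$. By (9) it is enough to show

$$Z:=\frac{\Phi(0)}{m\beta}=t^2n+\frac{C\,h(n)^2}n\le\max\{4t,\ t^2+C\}.$$

Each of the following cases uses Fact 3.3.

- If $n\ge4$, then $h(n)^2/n<3/4$, so $Z\le t+3C/4\le\max\{4t,C\}$.
- If $C\le3t$, then $Z\le t+C\le4t$.
- If $n<4$ and $t<C/3$, then $t^2n<4C^2/9<2C/9$. The bound $h(n)^2\le(7n+2)/9$ gives $Z-t^2-C\le(n-1)\bigl(t^2-\frac{2C}{9n}\bigr)\le0$.

It remains to deduce (8), according to the position of $\tau$ relative to $[a,b]$. The function $(\tau+g)^2/g$ decreases for $g\le\tau$ and increases for $g\ge\tau$.

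If $\tau\le a$, then (4) gives $(\tau+a)^2\le aF$. By (10) and (9), $\Phi(a)\le aF+(b-a)\Gamma F\le\Gamma Fb$.

If $\tau\ge b$, then $\tau\ge1$ and (4) gives $(\tau+b)^2\le bF$. So (8) follows from (11).

Finally let $a<\tau<b$. The function $\Psi=\Phi-M\ell$ is convex, because its coefficient of $\alpha^2$ is

$$1-\beta+k^2\ge1-\beta+\beta^2/4\ge0.$$

Since $\tau<b\le\beta$, (12) gives $\Psi(0)\le0$. There is also a point $\alpha_*\in(a,1]$ with $\Psi(\alpha_*)\le0$:

- If $\tau\le1$, take $\alpha_*=\tau$. Then (10) and (9) give $\Psi(\alpha_*)\le4\tau^2-M\tau\le0$.
- If $\tau>1$, then $\ell(a)>\tau>\ell(1)$, and $\alpha_*$ can be chosen with $\ell(\alpha_*)=\tau$. Then (11) and (9) give $\Psi(\alpha_*)\le4\Gamma\tau^2-M\tau\le0$.

By convexity $\Psi(a)\le0$. Hence $\Phi(a)\le Mb\le\Gamma Fb$. □

**5.2. Choice of $\omega$.** Theorem 5.1 identifies exactly the parameters for which KACZ is never more poorly conditioned than CIMM.

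COROLLARY 5.2. *For $m\ge3$ the equation $\Gamma_m(\omega)=1$ has a unique root $\omega_m$ in $(0,2)$. For $0<\omega<2$, the inequality $\kappa_K(\omega)\le\kappa_C$ holds for every nonsingular matrix with $m$ block rows if and only if $\omega\le\omega_m$. Moreover*

$$\omega_m>\frac{18}{m+9}\quad(m\ge3),\qquad \omega_m<\frac{20}{m+10}\quad(m\ge10).$$

*In particular, for $m\ge2$, the inequality $\kappa_K(1)\le\kappa_C$ holds for all such matrices if and only if $m\le9$.*

*Proof.* Regard $\Gamma_m$ as a function of $\tau$. With $r=1-\omega$,

$$\Gamma_m=\frac1{4m}\Bigl(\sum_{j=0}^{m-1}r^{2j}\Bigr)\bigl[(1+c^2)(1+r^2)-2(c^2-1)r\bigr].$$

For $r\le0$ this increases strictly with $|r|$, and it tends to $c^2>1$ as $r\to-1$. So $\Gamma_m$ decreases strictly for $0<\tau\le1$. It does so for $1\le\tau\le c$ as well, since both $1-q$ and $(\tau^2+c^2)/\tau$ decrease there.

For $c\le\tau\le m$ we have $\Gamma_m\le\tau/2m<1$. For $\tau>m$, the inequality $m\,\mathrm{artanh}(1/\tau)\le\mathrm{artanh}(m/\tau)$ gives $q\ge(\tau-m)^2/(\tau+m)^2$. Hence $\Gamma_m\le(\tau^2+c^2)/(\tau+m)^2<1$. Together with Theorem 5.1, this proves the first two claims.

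At $\tau=m/9$, which is $\omega=18/(m+9)$,

$$\Gamma_m\le\frac94\Bigl(\frac1{81}+\frac4{\pi^2}\Bigr)<1.$$

At $\tau=m/10\ge1$, which is $\omega=20/(m+10)$, we have $q\le e^{-40}$ and $\tau^2+c^2\ge1/\sin^2\theta>4m^2/\pi^2$. Thus $\Gamma_m>10(1-e^{-40})/\pi^2>1$. The last claim follows from these two bounds and Fact 4.1. □

**5.3. The $\omega=1$ Case.** Since $Q(1)$ vanishes on range$(A_1)$, the largest eigenvalue of $I-Q(1)$ is 1. Hence $\kappa_K(1)=\frac14\max R$. This leads to a two-sided estimate that takes the place of the identity in (1).

THEOREM 5.3. *For every nonsingular matrix with $m\ge2$ block rows,*

$$1+4m\sin^2\frac\pi{2m}\,\bigl(\kappa_K(1)-1\bigr)\ \le\ \kappa_C\ <\ 4m\cos^2\frac\pi{2m}\;\kappa_K(1).$$

*For each $m$, neither trigonometric constant can be improved.*

*Proof.* The case $a=1$ is trivial. Otherwise let $H=(G-aI)/(1-a)$. Corollary 3.2 gives $(1-a)^2+\|K\|^2\le4\gamma_m(1-a)(b-a)$. By (5) with $\tau=1$ and $\lambda=a$,

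$$\kappa_K(1)-1\le\frac{b-a}4+\frac{(1-a)^2+\|K\|^2}{4a}\le(\kappa_C-1)\Bigl(\frac a4+(1-a)\gamma_m\Bigr)\le\gamma_m(\kappa_C-1).$$

This is the left inequality. The matrices in the proof of Theorem 5.1, for which $\kappa_C\to\infty$, show that its constant is optimal.

For the right inequality let $Gx=ax$ with $x\ne0$, so that $Hx=0$. By Fact 3.4 and $\tan\theta\le1$,

$$4\kappa_K(1)\ge R(x)\ge\frac{(1+a)^2+(1-a)^2\tan^2\theta}a>\frac1{a\cos^2\theta}.$$

Now use $b\le m$.

To see that this constant is optimal, let $\delta>0$ and scale $J+\delta(I-x^-(x^-)^T)$ symmetrically to unit diagonal. The resulting matrix $H_\delta$ has a one-dimensional null space, spanned by a unit vector $x_\delta$. As $\delta\to0$ we have $H_\delta\to J$ and, with a suitable sign, $x_\delta\to x^-$.

Take single rows and $A=G^{1/2}$, with $G=\epsilon I+(1-\epsilon)H_\delta$. As $\epsilon\downarrow0$, $\epsilon G^{-1}\to x_\delta x_\delta^T$, so

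$$4\epsilon\kappa_K(1)=\epsilon\,\|(I+G+K)G^{-1}(I+G+K)^T\|\to1+\|K_{H_\delta}x_\delta\|^2.$$

Also $\epsilon\kappa_C\to\|H_\delta\|$. If now $\delta\to0$, the limiting value of $\kappa_C/\kappa_K(1)$ tends to $4m/(1+\tan^2\theta)=4m\cos^2\theta$. □

For $m=2$ both constants equal 4, the limit of $(1+\sigma_1)^2$ as $\sigma_1\to1$. Since $b-a=\beta(1-a)\le m(1-a)$, the left inequality implies (2). Since $\|E(1)\|^2=1-1/\kappa_K(1)$, it also gives

$$\|E(1)\|^2\le1-\frac1{1+\gamma_m(\kappa_C-1)}$$

for one unaccelerated Kaczmarz sweep. Here the optimal constant $\gamma_m\sim m/\pi^2$ replaces the factors $m$ of [11] and $m/2$ of [13]. Table 1 lists some values.

| $m$ | 3 | 4 | 9 | 10 | 27 |
|---|---|---|---|---|---|
| $\gamma_m$ | 0.333 | 0.427 | 0.921 | 1.022 | 2.739 |
| $\omega_m$ | 1.61 | 1.46 | 1.04 | 0.99 | 0.53 |
| $4m\cos^2\theta$ | 9.00 | 13.66 | 34.91 | 39.02 | 107.63 |

TABLE 1
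*Rounded Values of the Sharp Constants*

The heuristic in [3] also predicts that KACZ has fewer small eigenvalues than CIMM. The next theorem proves a version of this, with the CIMM matrix scaled to have norm 1.

THEOREM 5.4. *Let $\mu_1\le\cdots\le\mu_N$ be the eigenvalues of $I-Q(1)$, and let $\nu_1\le\cdots\le\nu_N$ be those of $b^{-1}\sum P_i$. Then*

$$\frac1{\mu_j}\le\frac{\gamma_m}{\nu_j}+\frac{b+2}4,\qquad j=1,\ldots,N.$$

*If $m\le9$ and $0<\eta\le4(1-\gamma_m)/(m+2)$, then the number of $\mu_j$ below $\eta$ is at most the number of $\nu_j$ below $\eta$.*

*Proof.* Corollary 3.2 with $H=G$ gives $1+\|K\|^2\le4\gamma_mb$. Apply (5) with $\tau=1$ and $\lambda=b\nu_j$ on the span of the eigenvectors of $G$ numbered $j,\ldots,N$. On that subspace,

$$R(x)\le b+2+\frac{1+\|K\|^2}{b\nu_j}\le b+2+\frac{4\gamma_m}{\nu_j}.$$

By the minimax theorem this bounds the $j$th largest eigenvalue of the pencil, which is $4/\mu_j$. For the last claim, $\nu_j\ge\eta$ implies $1/\mu_j\le\gamma_m/\eta+(m+2)/4\le1/\eta$. □

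For $m=9$ every $\eta\le1/35$ is covered.

**6. Comparison of KACZ with the Normal Equations.** Another consequence of (1) is that $\kappa_K(1)\le\kappa_N$ for two block rows. Its extension rests on Wielandt's inequality [8, Section 7.4]: if $B$ is symmetric positive definite and $y^Tw=0$, then

$$|y^TBw|\le\frac{\kappa(B)-1}{\kappa(B)+1}\,(y^TBy)^{1/2}(w^TBw)^{1/2}.$$

THEOREM 6.1. *For every nonsingular matrix with $m\ge2$ block rows,*

$$\kappa_K(1)\le1+(m-1)\frac{(\kappa_N-1)^2}{4\kappa_N}.$$

*The supremum of $\kappa_K(1)/\kappa_N$ over these matrices is $\max\{1,(m-1)/4\}$. In particular, $\kappa_K(1)\le\kappa_N$ holds for all of them if and only if $m\le5$.*

*Proof.* For $\omega=1$,

$$\frac{R(x)}4=\frac{\|(I+U)x\|^2}{x^TGx}=1+\frac{\|Ux\|^2}{\|Wx\|^2}.\tag{13}$$

Fix $i<m$. Let $v=\sum_{j>i}W_jx_j$, and let $\Pi$ be the orthogonal projector onto range$[A_1,\ldots,A_i]$. Wielandt's inequality for $B=AA^T$ gives $\|\Pi v\|\le\rho\|v\|$, where $\rho=(\kappa_N-1)/(\kappa_N+1)$. Since $(Ux)_i=W_i^Tv$ and $(I-\Pi)v=(I-\Pi)Wx$,

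$$\|(Ux)_i\|^2\le\|\Pi v\|^2\le\frac{\rho^2}{1-\rho^2}\|(I-\Pi)v\|^2\le\frac{(\kappa_N-1)^2}{4\kappa_N}\|Wx\|^2.$$

Summing over $i<m$ proves the stated bound. That bound is at most $1+(m-1)(\kappa_N-1)/4$, and hence at most $\max\{1,(m-1)/4\}\,\kappa_N$.

The ratio is 1 for $A=I$. To approach $(m-1)/4$, let $A$ have the single-row blocks

$$A_1=e_1+\epsilon e_m,\qquad A_i=\sqrt\epsilon\,e_1+\sqrt2\,\epsilon\,e_i\quad(1<i<m),\qquad A_m=-e_1+\epsilon e_m.$$

As $\epsilon\downarrow0$, the matrix $2^{-1/2}A\,\mathrm{diag}(1,\epsilon^{-1},\ldots,\epsilon^{-1})$ tends to an orthogonal matrix. Hence $\epsilon^2\kappa_N\to1$.

Choose $x$ with $W_1x_1=A_1$, $W_mx_m=A_m$ and all other entries zero. Then $\|Wx\|=2\epsilon$, while $|(Ux)_i|=|W_i^TA_m|\to1$ for each $i<m$. By (13), $\liminf\epsilon^2\kappa_K(1)\ge(m-1)/4$. □

**7. Discussion and Summary.** The guarantee that unrelaxed KACZ is conditioned at least as well as CIMM extends from two block rows to nine, and no further. The nine-block partitioning used in [3] is therefore covered for every nonsingular coefficient matrix and every mesh size. With ten or more block rows the guarantee is recovered by under-relaxation, and the largest admissible parameter lies between $18/(m+9)$ and $20/(m+10)$. Against the normal equations, the unrelaxed guarantee extends to exactly five block rows.

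Every symmetric positive definite matrix has the form $AA^T$. Section 5 therefore also compares block SSOR with block Jacobi preconditioning for any such matrix, and Section 6 bounds how much symmetric block Gauss–Seidel preconditioning can raise its condition number.

These are worst case statements about spectra. They order the standard CG error bounds, but they do not by themselves order iteration counts or running times on a given problem. The reverse inequality, the eigenvalue bounds and the comparison with the normal equations have been proved only for $\omega=1$.

REFERENCES

[1] R. Bhatia, Pinching, trimming, truncating, and averaging of matrices, *Amer. Math. Monthly*, 602-608, 107(2000).

[2] Å. Björck, T. Elfving, Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations, *BIT*, 145-163, 19(1979).

[3] R. Bramley, A. Sameh, Row projection methods for large nonsymmetric linear systems, *SIAM J. Sci. Stat. Comp.*, 168-193, 13(1992).

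[4] J. Demmel, The condition number of equivalence transformations that block diagonalize matrix pencils, *SIAM J. Numer. Anal.*, 599-610, 20(1983).

[5] K. Fan, O. Taussky, J. Todd, Discrete analogs of inequalities of Wirtinger, *Monatsh. Math.*, 73-90, 59(1955).

[6] I. Feshchenko, On the optimal error bound for the first step in the method of cyclic alternating projections, arXiv:1908.00531, (2019).

[7] M. Griebel, P. Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, *Numer. Math.*, 163-180, 70(1995).

[8] R. Horn, C. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge (1985).

[9] R. Mathias, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.*, 1152-1167, 14(1993).

[10] P. Oswald, On the convergence rate of SOR: a worst case estimate, *Computing*, 245-255, 52(1994).

[11] R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130, (2016).

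[12] J. Xu, L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, *J. Amer. Math. Soc.*, 573-597, 15(2002).

[13] R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034, (2026).
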